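# Representability thresholds for the bosonic and fermionic induced ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A state of two bosons or two fermions is $n$-representable if it is the marginal of a state of $n$ such particles. We find the environment dimension at which the bosonic and fermionic induced states of Dartois, Nechita and Tanasa become $n$-representable. For $N$ modes and $(\log N)^{200}\le n\le N/2$, with $n=o(N)$ in the bosonic case, the transition is sharp. It occurs at a dimension of order $nN^2$, which we express, up to a factor $1+o(1)$, through the mean ground state energy of a random two-body Hamiltonian. When $n=o(N)$, the two statistics have asymptotically the same threshold. By contrast, the standard necessary conditions $P$, $Q$, $G$, the last of which tests the partial transposition, typically hold as soon as the environment is much larger than $N^2$.

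**Keywords:** random fermionic and bosonic states, representability, embedded ensembles, Wiener chaos, 2-in/2-out digraphs

## 1. Introduction

Two identical particles in contact with an unknown environment are naturally described by a random density matrix on $\mathrm{Sym}^2\mathbb C^N$ or $\wedge^2\mathbb C^N$. Dartois, Nechita and Tanasa [DNT] introduced these *bosonic and fermionic induced ensembles* and studied their partial transposition for environments of dimension $M\sim cN^2$. They showed that the fermionic states are typically entangled for every $c$, and the bosonic ones for $c<4$.

To ask how far such statements can be pushed, one needs a graded notion that makes sense for both statistics, since no antisymmetric state is separable. Coleman's notion of *$n$-representability* [Col] is one: can the two particles be part of a system of $n$ identical particles? By the de Finetti theorem [HM], a bosonic state is separable exactly when it is $n$-representable for all $n$. For fermions, representability is the basic constraint in reduced density matrix methods, and deciding it is QMA-complete [LCV]. Our main results, Theorems 3.1 and 3.2, can be summarized as follows.

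**Theorem.** *Let $(\log N)^{200}\le n\le N/2$, with $n=o(N)$ for bosons. Let $\mathcal E$ be the mean largest eigenvalue of the Hamiltonian of $n$ particles whose pair interaction is a GUE matrix on the two-particle space, of dimension $D$.*

- *An induced state passes from typically not $n$-representable to typically $n$-representable at*
$$M=(1+o(1))\Big(\tbinom n2D/\mathcal E\Big)^2\asymp nN^2 .$$
- *For $n=o(N)$, the bosonic and fermionic thresholds are asymptotically equal.*

At half filling, for example, a fermionic induced state remains non-representable up to $M\asymp N^3$ and no further. The usual criteria stop detecting this at $M\asymp N^2$.

The closest earlier results concern distinguishable particles. Aubrun, Szarek and Ye [ASY] placed the separability threshold between $cN^3$ and $CN^3\log^2N$. The PPT criterion and its moment relaxations have thresholds of order $N^2$ [Aub, LM]. For fixed $k$, Lancien [Lan] computed the mean width of the $k$-extendible states and proved non-extendibility for $M<\frac{(k-1)^2}{4k}N^2$. We know of no earlier threshold for representability.

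In such problems, a mean width estimate gives the lower bound on the threshold, and the converse is the difficult direction. In [ASY] it comes from the $MM^*$-estimate, which loses a logarithm. We show that for the representable states nothing is lost, even in the constant. We construct extensions from low-temperature Gibbs states of the random Hamiltonian. After a slight smoothing, their marginals are linear in the interaction up to a negligible error.

For fermions this Hamiltonian is the complex SYK model. For its Majorana version, the order of the ground state energy is known from [HO, ACKK], and sharper results are in [BKM, He]. From [ACKK] we borrow the comparison of annealed and quenched free energies through a Lipschitz bound, and a differential inequality for the annealed one. We do not evaluate $\mathcal E$ beyond its order.

Section 2 fixes the notation and Section 3 states the results. Sections 4–7 contain the estimates used in Section 8 to prove the main theorem. Section 9 compares the two statistics.

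## 2. Quantum states, marginals, symmetry

Upper signs refer to bosons and lower signs to fermions. Let $\mathcal H_m$ be $\mathrm{Sym}^m\mathbb C^N$ or $\wedge^m\mathbb C^N$, of dimension $d_m$. Throughout, $3\le n\le N/2$, limits are taken as $N\to\infty$, and
$$D=d_2,\qquad d=d_n,\qquad b=\tbinom n2,\qquad \nu=n/N,\qquad L=\log N.$$
The letters $C,c$ denote positive absolute constants. We write $\|\cdot\|$, $\|\cdot\|_2$, $\|\cdot\|_1$ for the operator, Hilbert–Schmidt and trace norms, and $\operatorname{tr}$ for the normalized trace. Note that $\log d\le Cn\log(e/\nu)$.

An *induced state* is $\rho=W/\operatorname{Tr}W$, where $W$ is a complex Wishart matrix on $\mathcal H_2$ with $M$ degrees of freedom. These are the ensembles of parameters $(N,M,2)$ of [DNT]. We put $\Delta=\rho-I/D$.

Let $R:\operatorname{End}\mathcal H_n\to\operatorname{End}\mathcal H_2$ be the partial trace over $n-2$ particles.

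**Definition 2.1.** The set $\mathcal R_n$ of *$n$-representable states* is the image under $R$ of the states on $\mathcal H_n$. We put $K=\mathcal R_n-I/D$.

The gauge $\|X\|_K=\inf\{t>0:X\in tK\}$, defined for traceless Hermitian $X$, is convex and positively homogeneous, but not even. If $\Pi$ is the projection onto traceless operators, then
$$\|\Pi R(\sigma)\|_K\le\operatorname{Tr}\sigma\qquad\text{for all }\sigma\ge0. \tag{1}$$

Let $a_1,\dots,a_N$ be the annihilation operators. For $B\in\operatorname{End}\mathbb C^N$ put $\mathrm d\Gamma(B)=\sum B_{ij}a_i^*a_j$. For $X\in\operatorname{End}\mathcal H_2$, extended by zero to $\mathbb C^N\otimes\mathbb C^N$, let
$$\widehat X=\tfrac12\sum X_{ij,kl}\,a_i^*a_j^*a_la_k\in\operatorname{End}\mathcal H_n .$$
This is the sum of $X$ over all pairs of particles, so $\operatorname{Tr}\sigma\widehat X=b\operatorname{Tr}R(\sigma)X$.

On $\operatorname{End}\mathcal H_m$, the map $\ell(Y)=\sum_i a_iYa_i^*$ is $m$ times the partial trace over one particle. The (anti)commutation relations give $\ell\ell^*-\ell^*\ell=N\pm2m$. By the usual $\mathfrak{sl}_2$ argument, for $m\le N/2$ there is an orthogonal decomposition
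$$\operatorname{End}\mathcal H_m=\bigoplus_{j=0}^mV_j^{(m)},\qquad V_j^{(m)}=(\ell^*)^{m-j}(\ker\ell\cap\operatorname{End}\mathcal H_j),$$
and $\ell^*\ell$ acts on $V_j^{(m)}$ as the scalar
$$y(m,j)=\sum_{i=j}^{m-1}(N\pm2i)=(m-j)\big(N\pm(m+j-1)\big).$$
The summands of index at most $j$ have total dimension $d_j^2$. By Pieri's rule, the summands are inequivalent irreducible $U(N)$-modules.

For $m=2$ we write $V_j=V_j^{(2)}$, with orthogonal projections $\Pi_j$, so that $\Pi=\Pi_1+\Pi_2$. Elements of $V_2$ have vanishing partial traces. Moreover $\Pi_1X=\mathrm d\Gamma(B)|_{\mathcal H_2}$, where $B$ is the traceless part of $\ell(X)/(N\pm2)$. Hence $\|B\|$ and $\|\Pi_jX\|$ are at most $C\|X\|$, and $\widehat{\Pi_1X}=(n-1)\mathrm d\Gamma(B)$.

We have $\widehat X=(\ell^*)^{n-2}X/(n-2)!$ and $R=2\ell^{n-2}/n!$. So $X\mapsto R(\widehat X)$ acts on $V_j$ as $\prod_{m=3}^ny(m,j)$ times a constant independent of $j$. Comparing with $\widehat I=bI$ gives
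$$\frac{R(\widehat X)}d=\kappa_j\frac XD\quad(X\in V_j),\qquad \kappa_1=\frac{(n-1)(N\pm n)}{N\pm2}\asymp n,\qquad \kappa_2=\frac{(N\pm n)(N\pm(n+1))}{(N\pm2)(N\pm3)}\asymp1. \tag{2}$$

Let $e$ run over an orthonormal basis of the Hermitian operators on $\mathcal H_2$, and define
$$\mathcal C(Y)=\sum_e\widehat e\,Y\,\widehat e=\tfrac14(\ell^*)^2\ell^2Y,\qquad Y\in\operatorname{End}\mathcal H_n.$$
This operator is positive semidefinite. Its eigenvalue on $V_j^{(n)}$ is $\lambda_j=y(n,j)y(n-1,j)/4$ for $j\le n-2$, and zero otherwise. This spectrum is classical in the theory of embedded ensembles [BRW]. In particular,
$$\sum_e\widehat e^{\,2}=\lambda_0I,\qquad\lambda_0\asymp n^2N^2,\qquad 0\le\lambda_0-\lambda_j\le C\lambda_0/n\quad(j=1,2). \tag{3}$$

**Lemma 2.2.** *For real $p\ge1$, we have $(d^{-2}\operatorname{Tr}\mathcal C^p)^{1/p}\le C\nu^{4/p}N^2\min(p,n)^2$.*

*Proof.* For $i<n$,
$$\frac{d_i}{d_{i+1}}=\frac{i+1}{N\pm i}\le\min\big(2\nu,\ e^{-(N\pm2i)/(3N)}\big).$$
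Use the first bound for two values of $i$ and the second for the others. This gives $d_j/d\le C\nu^2e^{-y(n,j)/(3N)}$ for $j\le n-2$.

Now $\lambda_j\le y(n,j)^2$, and $y(n,j)\le2nN$ decreases with $j$. So for $t\ge0$, the proportion of eigenvalues exceeding $(Nt)^2$ is at most $C\nu^4e^{-2t/3}$, and it is zero for $t\ge2n$. Integrating against $2pt^{2p-1}dt$ proves the lemma. ∎

## 3. Representability — statement of main results

Let $H=\sum_eg_e\,e$ be a GUE matrix on $\mathcal H_2$, with independent standard Gaussians $g_e$. Define
$$\mathcal E=\mathcal E_\pm(N,n)=\mathbb E\lambda_{\max}(\widehat H),\qquad M_*=(bD/\mathcal E)^2 .$$
We call a sequence $n=n(N)$ *admissible* if $L^{200}\le n\le N/2$ and, in the bosonic case, $n=o(N)$. The exponent $200$ has not been optimized.

**Theorem 3.1.** *For admissible $n$ we have $cnN^2\le M_*\le CnN^2$, and for every fixed $\varepsilon>0$,*
$$\mathbb P[\rho\in\mathcal R_n]\longrightarrow\begin{cases}0&\text{if }M\le(1-\varepsilon)M_*,\\ 1&\text{if }M\ge(1+\varepsilon)M_*.\end{cases}$$

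**Theorem 3.2.** *If $3\le n=o(N)$, then $\mathcal E_+(N,n)/\mathcal E_-(N,n)\to1$. Thus the bosonic and fermionic values of $M_*$ are asymptotically equal.*

Up to a constant factor, the lower bound on the threshold does not need admissibility.

**Proposition 3.3.** *There are $c,n_0>0$ such that, for either statistics, $\mathbb P[\rho\in\mathcal R_n]\to0$ whenever $n_0\le n\le N/2$ and $M\le cnN^2$.*

Taking $n=\lfloor N/2\rfloor$ shows that bosonic induced states are typically entangled for $M\le cN^3$, as in the distinguishable case [ASY].

We next compare with the standard criteria. Let $\rho_1$ be the one-particle marginal of $\rho$ and $\rho^\Gamma$ its partial transposition. Every $n$-representable state satisfies the conditions $P$, $Q$, $G$ of [Col, GP]:
$$\rho\ge0,\qquad \big(I\pm n(\rho_1\otimes I+I\otimes\rho_1)+b\rho\big)\big|_{\mathcal H_2}\ge0,\qquad I\otimes\rho_1^{\top}\pm(n-1)\rho^\Gamma\ge0. \tag{4}$$
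The last one expresses $\mathrm d\Gamma(B)^*\mathrm d\Gamma(B)\ge0$. For bosons it becomes the PPT criterion as $n\to\infty$.

**Proposition 3.4.** *If $n\le N/2$ and $M/N^2\to\infty$, then $\rho$ satisfies (4) with probability tending to one.*

The gap between (4) and representability also appears in terms of volume. The volume radius of a convex body is the radius of a Hilbert–Schmidt ball of the same dimension and volume.

**Corollary 3.5.** *For admissible $n$, the volume radius of $\mathcal R_n$ is $(1+o(1))M_*^{-1/2}\asymp1/(N\sqrt n)$. The volume radius of the set of states satisfying (4) is of order $1/N$.*

## 4. The largest eigenvalue of $\widehat H$

For $\beta>0$, let $Z(X)=\operatorname{Tr}e^{\beta\widehat X}$, $S=e^{\beta\widehat H}$ and $Z=Z(H)$. Set
$$\Lambda=\sup_{\sigma\text{ a state}}b\|R(\sigma)\|_2,\qquad\delta=\Lambda^2/(nN)^2.$$
Trivially $\Lambda\le b$, so $\delta\le\nu^2$. For fermions, Yang's inequality $\|bR(\sigma)\|\le n/2$ [Yan] gives $\Lambda^2\le n^3$, so $\delta\le1/N$.

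As functions of $X$, $\lambda_{\max}(\widehat X)$ is $\Lambda$-Lipschitz and $\log Z(X)$ is $\beta\Lambda$-Lipschitz. Gaussian concentration therefore yields
$$\log\mathbb EZ\le\mathbb E\log Z+\tfrac12\beta^2\Lambda^2,\qquad\mathbb EZ^2\le e^{2\beta^2\Lambda^2}(\mathbb EZ)^2. \tag{5}$$

**Lemma 4.1.** *For all $N\ge2n$ and $1\le p\le N$, we have $(\mathbb E\|\widehat H\|^p)^{1/p}\le CNn^{3/2}$.*

*Proof.* We use the moment comparison of [HT, Buc]. The matrix $H$ is the compression of a GUE matrix $\sum_fH_f\otimes f$ on $\mathbb C^N\otimes\mathbb C^N$. Here $f$ runs over an orthonormal Hermitian basis, and the $H_f$ are independent $N\times N$ GUE matrices. Hence $\widehat H$ is $n/2$ times the compression to $\mathcal H_n$ of
$$Y=\sum_fH_f\otimes A_f,\qquad A_f=\mathrm d\Gamma(f)|_{\mathcal H_{n-1}},\qquad\sum_fA_f^2=y(n-1,0)I\le2nN\,I.$$

Let $p$ be even. By [Buc], the sum of $\operatorname{Tr}(A_{f_1}\cdots A_{f_p})$ over the indices compatible with any given pairing has modulus at most $\operatorname{Tr}(\sum A_f^2)^{p/2}$. The Wick weights of the GUE are positive, so
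$$\mathbb E\operatorname{Tr}Y^p\le d_{n-1}(2nN)^{p/2}\,\mathbb E\operatorname{Tr}H_f^p\le Nd_{n-1}\big(CnN(N+p)\big)^{p/2}.$$
Take the even $p\in\{N,N+1\}$ and use $Nd_{n-1}\le e^{CN}$. Smaller $p$ follow by Jensen's inequality. ∎

We shall use the annealed energy
$$u=\frac{d}{d\beta}\log\mathbb EZ=u_0+u_1+u_2,\qquad u_j=\frac{\mathbb E\operatorname{Tr}(S\,\widehat{\Pi_jH})}{\mathbb EZ}.$$

**Lemma 4.2.** *If $\delta\to0$, then $\mathcal E\ge cNn^{3/2}$ for large $N$.*

*Proof.* We adapt the argument of [ACKK]. Choose the basis $e$ compatible with the $V_j$. Gaussian integration by parts gives
$$u_j=\frac{\beta}{\mathbb EZ}\sum_{e\in V_j}\mathbb E\int_0^1\operatorname{Tr}(\widehat eS^\tau\widehat eS^{1-\tau})\,d\tau\ge0 .$$
For $s,t>0$, the inequality $\coth x\le1/x+x/3$ $(x>0)$ gives
$$\int_0^1s^\tau t^{1-\tau}d\tau\ge\frac{s+t}2-\frac{(s-t)(\log s-\log t)}{12}.$$
Apply this in an eigenbasis of $S$ and sum over $e$. With (3), we obtain
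$$u\ge\beta\lambda_0-\frac{\beta^2}6\frac{\mathbb E\operatorname{Tr}S(\lambda_0\widehat H-\mathcal C(\widehat H))}{\mathbb EZ}=\beta\lambda_0-\frac{\beta^2}6\sum_j(\lambda_0-\lambda_j)u_j\ge\beta\lambda_0-C\beta^2nN^2u.$$
So $u\ge c\beta n^2N^2$ for $\beta\le\beta_0=1/(N\sqrt n)$. Integrating up to $\beta_0$ and using (5) at $\beta_0$,
$$cn\le\log\mathbb EZ-\log d\le\beta_0\mathcal E+\delta n/2 .$$
Since $\delta\to0$, the lemma follows. ∎

## 5. A ball of representable states

The following deterministic estimate will absorb the errors of our construction.

**Proposition 5.1.** *If $X\in V_j$ is Hermitian and $j\in\{1,2\}$, then $\|X\|_K\le CN^2L^2n^{j/2}\|X\|$.*

*Proof.* Put $Y=D\widehat X/\kappa_j$, so that $X=R(Y)/d$ by (2). For any Hermitian $Y'$ on $\mathcal H_n$, applying (1) to $(Y'+\|Y'\|I)/d$ gives
$$\|\Pi R(Y')/d\|_K\le2\|Y'\|. \tag{6}$$
Together with $\|\widehat X\|\le b\|X\|$, this already shows that
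$$\|X'\|_K\le CN^4\|X'\|\qquad\text{for every traceless Hermitian }X'. \tag{7}$$
In particular, $0$ is an interior point of $K$. To improve (7), we show that $Y$ has few large eigenvalues.

Assume $\|X\|=1$. Up to a factor at most $CN^2$, the operator $Y$ is a normally ordered $j$-body operator $A$ whose coefficient matrix $U$ has norm at most one and vanishing partial traces.

Let $\omega$ be the quasi-free state on Fock space with independent occupation numbers of mean $\nu$. It is a mixture of the normalized traces on the spaces $\mathcal H_m$. By Stirling's formula, the weight of $m=n$ is at least $c/\sqrt n$. Thus $\operatorname{tr}A^p\le C\sqrt n\,\omega(A^p)$ for even $p$.

Wick's formula writes $\omega(A^p)$ as a signed sum over at most $(jp)!$ pairings of creators with annihilators. Pairings with a contraction inside one factor vanish. A contraction has weight $\nu$ if the creator is on the left, and weight $1\pm\nu$ otherwise.

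Suppose a pairing has $m$ contractions of the first kind. If we freeze their $m$ indices, the remaining sum is a matrix element of a product of $p$ operators $U\otimes I$, up to permutations of tensor factors. Its modulus is at most one. The same holds, with the order of the product reversed, if we instead freeze the other $jp-m$ indices. So each pairing contributes at most
$$2^{jp}\nu^mN^{\min(m,\,jp-m)}\le2^{jp}n^{jp/2}.$$

Choose an even $p\in[10L,10L+2]$ and put $t=e\,(\operatorname{tr}Y^p)^{1/p}$. We have shown that $t\le CN^2L^2n^{j/2}$. Split $Y=Y'+Y''$ spectrally, with $Y''=Y\mathbf 1_{|Y|>t}$. Then $\|Y'\|\le t$ and $\|R(Y'')/d\|\le\operatorname{tr}|Y''|\le te^{-p}$. By (6) and (7),
$$\|X\|_K\le2t+CN^4te^{-p}\le3t.\qquad∎$$

## 6. Derivatives of the partition function

Define the symmetric $k$-linear form $T_k=\mathbb E\nabla^kZ(H)/\mathbb EZ$. Let $\|T_k\|_2$ be the Euclidean norm of its coefficients. The next bound holds at every temperature.

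**Proposition 6.1.** *For all $\beta>0$ and $k\ge2$,*
$$\|T_k\|_2\le\nu^2\big(C\beta N\,n^{1/20}k^{19/20}\big)^k.$$

*Proof.* Let $\tau$ be uniform on the simplex $\tau_1+\dots+\tau_k=1$. By Duhamel's formula, $\beta^{-k}T_k$ is the symmetrization of the average over $\tau$ of
$$t_\tau(e_1,\dots,e_k)=\mathbb E\operatorname{Tr}(\widehat e_1S^{\tau_1}\cdots\widehat e_kS^{\tau_k})/\mathbb EZ.$$
Let $S'$ be an independent copy of $S$ and put $\mathbf S=S\otimes\overline{S'}$. Identify $\mathcal C$ with the positive matrix $\sum_e\widehat e\otimes\overline{\widehat e}$. Then
$$(\mathbb EZ)^2\|t_\tau\|_2^2=\mathbb E\operatorname{Tr}\prod_{i=1}^k\mathcal C^{1/2}\mathbf S^{\tau_i}\mathcal C^{1/2}\le\mathbb E\prod_{i=1}^k\big(\operatorname{Tr}\mathbf S\,\mathcal C^{1/\tau_i}\big)^{\tau_i}\le\prod_{i=1}^k\big(\operatorname{Tr}(\mathbb E\mathbf S)\,\mathcal C^{1/\tau_i}\big)^{\tau_i}.$$
The first inequality combines Hölder's inequality for Schatten norms with the Lieb–Thirring inequality [LT]: $\operatorname{Tr}(B^{1/2}AB^{1/2})^p\le\operatorname{Tr}A^pB^p$ for $A,B\ge0$ and $p\ge1$. The second is the scalar Hölder inequality.

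The space $\mathcal H_n$ is irreducible under $U(N)$, and the law of $H$ is invariant. Hence $\mathbb E\mathbf S=(\mathbb EZ/d)^2I$, and Lemma 2.2 gives
$$\|t_\tau\|_2\le\nu^2\prod_iCN\min(1/\tau_i,n)\le\nu^2(CNn^\eta)^k\prod_i\tau_i^{\eta-1},\qquad\eta=\tfrac1{20}.$$
The average of the last product is the Dirichlet integral $\Gamma(k)\Gamma(\eta)^k/\Gamma(\eta k)\le C^kk^{(1-\eta)k}$. ∎

## 7. Diagrammatics for the thermal marginal

In this section $n$ is admissible. We take
$$\beta=\frac{\theta}{N\sqrt n},\qquad\theta=\begin{cases}\log^2(1/\nu)&\text{for bosons},\\ L^2&\text{for fermions}.\end{cases}$$
In both cases,
$$\theta\le L^2,\qquad\theta/\log(e/\nu)\to\infty,\qquad\theta^6\delta\to0. \tag{8}$$

Consider the marginal
$$\Phi(H)=\frac{R(S)}{\mathbb EZ}=\frac{\nabla Z(H)}{\beta b\,\mathbb EZ}.$$
Its Wiener chaos expansion is $\Phi=\sum_{q\ge0}\Phi_q$, where $\Phi_0=I/D$ and, with colons denoting Wick ordering,
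$$\Phi_q=\frac{{:}T_{q+1}(H,\dots,H,\cdot){:}}{\beta b\,q!},\qquad\mathbb E\|\Phi_q\|_2^2=\frac{\|T_{q+1}\|_2^2}{(\beta b)^2q!}. \tag{9}$$
Put
$$H_2=\Pi_2H,\qquad\Psi_q=\mathbb E[\Phi_q\mid H_2],\qquad\gamma=\mathbb E\|H_2\|_K .$$
Our aim is to bound $\gamma$. We begin with the linear term.

**Lemma 7.1.** *We have $\Psi_1=\mu H_2$, with $\mu\ge(1-o(1))\,\mathcal E/(bD^2)\ge cN^{-3}n^{-1/2}$.*

*Proof.* By Schur's lemma, $T_2$ is scalar on each $V_j$. So $\Psi_1=\mu H_2$, and $u_2=b\,\mathbb E\operatorname{Tr}(\Phi H_2)=b\mu\dim V_2$.

Since $\dim(V_0\oplus V_1)=N^2$, Proposition 6.1 gives
$$u_0+u_1=\beta^{-1}\operatorname{Tr}(T_2|_{V_0\oplus V_1})\le N\|T_2\|_2/\beta\le C\theta n^{8/5}=o(\mathcal E).$$
Convexity of $\log\mathbb EZ$ in $\beta$ and Jensen's inequality give $u\ge\mathcal E-\beta^{-1}\log d$. This is $(1-o(1))\mathcal E$ by (8) and Lemma 4.2. ∎

For $3\le k\le L$ and $q=k-1$, we expand $\Phi_q$ in diagrams. Extend $T_k$ complex-linearly to $\operatorname{End}(\mathbb C^N\otimes\mathbb C^N)$ by compressing each argument to $\mathcal H_2$. By Schur–Weyl duality,
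$$T_k(X_1,\dots,X_k)=\sum_{\alpha\in S_{2k}}t_\alpha\operatorname{Tr}\big[\alpha\,(X_1\otimes\dots\otimes X_k)\big].$$
As in [DNT], each term is a tensor network on a 2-in/2-out digraph. Here it has $k$ vertices and $2k$ edges. Evaluating on matrix units with $2k$ distinct indices isolates $t_\alpha$, so
$$N(N-1)\cdots(N-2k+1)\,|t_\alpha|^2\le\|T_k\|_2^2.$$

Let $F_\alpha(X_1,\dots,X_q)$ be the $N^2\times N^2$ matrix obtained by leaving the last vertex open. Proposition 6.1 and (9) give
$$\Phi_q=\sum_\alpha c_\alpha\,{:}F_\alpha(H,\dots,H){:},\qquad|c_\alpha|\le\frac{\sqrt n}{N^{k+1}}\big(Ck\theta n^{-9/20}\big)^k. \tag{10}$$

We shall use the fact that, for jointly Gaussian variables, the conditional expectation of a Wick product is the Wick product of the conditional expectations. In particular, if $X=(X_1+\dots+X_q)/\sqrt q$ with i.i.d. centered Gaussian $X_i$, then
$${:}F_\alpha(X,\dots,X){:}=q^{q/2}\,\mathbb E[F_\alpha(X_1,\dots,X_q)\mid X]. \tag{11}$$
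Also, each of $H$, $\Pi H$ and $H_2$ is a conditional expectation of $\sqrt2\,\Xi$, where $\Xi$ is an $N^2\times N^2$ complex Ginibre matrix. Consequently,
$$\text{every $N^2\times N^2$ rearrangement of the entries of $H$, $\Pi H$ or $H_2$ has mean norm at most $CN$.} \tag{12}$$

**Lemma 7.2.** *For $3\le k\le L$, we have $\mathbb E\|\Psi_{k-1}\|\le\mathbb E\|\Phi_{k-1}\|\le N^{-2}n^{1/2-2k/5}$.*

*Proof.* The first inequality is Jensen's. For the second, we bound each diagram by a minimal cut, as is done for graph matrices [AMP]. By (11) and Jensen's inequality, at the cost of a factor $(2q)^{q/2}$ we may consider $F_\alpha(\Xi_1,\dots,\Xi_q)$ with independent Ginibre matrices.

For matrices $A_i$ with both dimensions at most $m$, and independent standard real or complex Gaussians $\xi_i$, the noncommutative Khintchine inequality (see [Tro]) states that
$$\mathbb E\Big\|\sum\xi_iA_i\Big\|\le C\sqrt{\log(2m)}\,\Big(\Big\|\sum A_iA_i^*\Big\|^{1/2}+\Big\|\sum A_i^*A_i\Big\|^{1/2}\Big).$$
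The two terms are the norms of the block row and the block column formed by the $A_i$. Iterate $q$ times, as in [HP], with $m\le N^{4k}$. This bounds the mean norm by $(CkL)^{q/2}$ times the largest norm of a *flattening*. In a flattening, each closed vertex has all four of its indices on the row side or all four on the column side. The open vertex has its two incoming edges on one side and its two outgoing edges on the other.

A flattening is a tensor product over the $2k$ edges. An edge joining the two sides contributes an identity matrix, and any other edge contributes a vector of length $\sqrt N$. Every closed vertex has equal in- and out-degree, so at least two edges join the two sides. The norm is therefore at most $N^{k-1}$.

Summing (10) over the $(2k)!$ diagrams gives
$$\mathbb E\|\Phi_{k-1}\|\le N^{-2}\sqrt n\,\big(Ck^4L^{1/2}\theta n^{-9/20}\big)^k.$$
The bracket is at most $CL^7n^{-9/20}\le n^{-2/5}$, because $n^{1/20}\ge L^{10}$. ∎

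Combined with Proposition 5.1, this will control all the nonlinear terms with $k\le L$ except $\Pi_2\Psi_2$. We compare that term directly with a Gaussian.

**Lemma 7.3.** *We have $\mathbb E\|-\Pi_2\Psi_2\|_K\le CN^{-3}n^{-7/10}\gamma=o(\mu\gamma)$.*

*Proof.* By (10), $\Psi_2=\sum_\alpha c_\alpha{:}F_\alpha(H_2,H_2){:}$, with $|c_\alpha|\le CN^{-4}n^{-7/10}$. Since elements of $V_2$ have vanishing partial traces, a diagram with a loop at a closed vertex vanishes. A diagram with a loop at the open vertex is orthogonal to $V_2$. In every remaining diagram, each pair of the three vertices is joined by exactly two edges.

Fix such an $\alpha$. By (11), at the cost of a factor $2$ we may consider $F_\alpha(H_2,H_2')$, with $H_2'$ an independent copy of $H_2$. The map $X\mapsto F_\alpha(X,H_2')$ contracts two indices of $X$ with an $N^2\times N^2$ rearrangement of $H_2'$. Its norm $s$ on Hilbert–Schmidt space thus satisfies $\mathbb Es\le CN$, by (12).

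Given $H_2'$, the Hermitian part of $-c_\alpha\Pi_2F_\alpha(H_2,H_2')$ is a centered Gaussian vector. Its covariance is dominated by that of $|c_\alpha|sH_2$. By Jensen's inequality, its mean gauge is at most $|c_\alpha|s\gamma$. Averaging over $H_2'$ and summing over $\alpha\in S_6$ proves the bound. It is $o(\mu\gamma)$ by Lemma 7.1. ∎

**Theorem 7.4.** *For admissible $n$, we have $\mathbb E\|\Pi H\|_K\le(1+o(1))\,bD^2/\mathcal E$.*

*Proof.* Let $r=e^{-1/\theta}$, let $H'$ be an independent copy of $H$, and set
$$\Psi=\mathbb E\big[\Phi(rH+\sqrt{1-r^2}H')\mid H_2\big]=\frac ID+r\mu H_2+\sum_{q\ge2}r^q\Psi_q .$$
This is the image under $R$ of a positive operator whose trace has mean one. So (1) gives $\mathbb E\|\Pi\Psi\|_K\le1$, and therefore
$$r\mu\gamma\le1+\mathbb E\Big\|-\sum_{k\ge3}r^{k-1}\Pi\Psi_{k-1}\Big\|_K. \tag{13}$$
Let $k_*=c_0n/\theta^3$, with $c_0$ a small absolute constant. We split the sum into four ranges.

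- **$k=3$.** The $V_2$ component contributes $o(\mu\gamma)$ by Lemma 7.3. The $V_1$ component contributes at most $CL^2n^{-1/5}=o(1)$, by Proposition 5.1 and Lemma 7.2.

- **$4\le k\le L$.** The same two results bound the total by $CL^2\sum_{k\ge4}n^{3/2-2k/5}\le CL^2n^{-1/10}=o(1)$.

- **$L<k\le k_*$.** For $c_0$ small enough, Proposition 6.1 gives
$$\|T_k\|_2/\sqrt{k!}\le\big(C\theta(k/n)^{9/20}\big)^k\le e^{-10k}.$$
Since $1/(\beta b)\le N$, (7) and (9) bound the total by $CN^5\sum_{k>L}\sqrt k\,e^{-10k}=o(1)$.

- **$k>k_*$.** By (5), $\mathbb E\|\Phi\|_2^2\le\mathbb EZ^2/(\mathbb EZ)^2\le e^{2\theta^2\delta n}$. By (7) and the orthogonality of the chaos expansion, the total is at most
$$CN^4r^{k_*-1}e^{\theta^2\delta n}\le CN^4\exp\big(-(c_0-\theta^6\delta)\,n/\theta^4\big).$$
This is $o(1)$ by (8) and $n\ge L^{200}$.

Since $r\to1$, (13) gives $\mu\gamma\le1+o(1)$. By Lemma 7.1, $\gamma\le(1+o(1))bD^2/\mathcal E$.

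Finally, $\Pi_1H=\mathrm d\Gamma(B)|_{\mathcal H_2}$, where $\sqrt{N\pm2}\,B$ is a traceless $N\times N$ GUE matrix. Hence $\mathbb E\|\Pi_1H\|\le C$, and Proposition 5.1 gives $\mathbb E\|\Pi_1H\|_K\le CN^2L^2\sqrt n$. This is negligible compared with $bD^2/\mathcal E\asymp N^3\sqrt n$. ∎

## 8. Proof of the main result

We pass from the GUE to induced states with the following result.

**Theorem 8.1** ([ASY, Proposition 3.1]). *If $D\to\infty$ and $M/D\to\infty$, then*
$$\mathbb E\|\Delta\|_{K'}=(1+o(1))\frac{\mathbb E\|\Pi H\|_{K'}}{D\sqrt M},$$
*uniformly over convex bodies $K'$ of traceless Hermitian matrices containing $0$ in their interior.*

We first deal with small environments.

*Proof of Proposition 3.3.* Both $\Delta$ and $\Pi H$ have unitarily invariant laws on $\mathcal H_2$. We can therefore couple them so that they have the same ordered eigenbasis.

The sum of the $k$ largest eigenvalues of $\Delta$ is concave in $k$, vanishes at $0$ and $D$, and has maximum $\|\Delta\|_1/2$. So it is at least $\|\Delta\|_1\min(k,D-k)/(2D)$. The corresponding sum for $\Pi H$ is at most $\|\Pi H\|\min(k,D-k)$. Summation by parts gives
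$$\operatorname{Tr}(\Delta\,\Pi H)\ge\frac{\|\Delta\|_1\|\Pi H\|_2^2}{2D\|\Pi H\|}\ge cN\|\Delta\|_1,$$
where the last step holds with probability tending to one.

If $\rho\in\mathcal R_n$, the left side is at most $2\|\widehat H\|/b$. By Lemma 4.1 with $p=N$, this is at most $CN/\sqrt n$ with probability tending to one. Outside an event of vanishing probability, representability thus forces $\|\Delta\|_1\le C/\sqrt n$.

On the other hand, $\|\Delta\|_1\ge c\min(1,N/\sqrt M)$ with probability tending to one. For $M\le D/2$ this follows from the rank of $\rho$. For $M>D/2$ it follows from $\|\Delta\|_1\ge\|\Delta\|_2^2/\|\Delta\|$ and the standard Wishart estimates $\|\Delta\|_2^2\ge1/(2M)$ and $\|\Delta\|\le C/\sqrt{DM}$. The two bounds on $\|\Delta\|_1$ are incompatible when $n\ge n_0$ and $M\le cnN^2$. ∎

*Proof of Theorem 3.1.* Lemmas 4.1 and 4.2 give $M_*\asymp nN^2$. By Proposition 3.3, we may assume that $M/D\to\infty$.

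The support function of $K$ is $h(X)=\lambda_{\max}(\widehat X)/b$. It is the gauge of the polar body, and $\mathbb Eh(\Pi H)=\mathcal E/b$. Put
$$x=\sqrt{M/M_*}\,\|\Delta\|_K,\qquad y=\sqrt{MM_*}\,h(\Delta),\qquad z=\sqrt M\,\|\Delta\|_2 .$$
By duality, $z\le\sqrt{xy}$. Theorems 7.4 and 8.1 give
$$\mathbb Ex\le1+o(1),\qquad\mathbb Ey\to1,\qquad\mathbb Ez\to1 .$$
The purity formula $\mathbb E\operatorname{Tr}\rho^2=(D+M)/(DM+1)$ gives $\mathbb Ez^2\le1$. Hence $z\to1$ in probability.

The nonnegative variables $(\sqrt x-\sqrt y)^2$ and $2(\sqrt{xy}-z)$ add up to $x+y-2z$, whose mean tends to zero. So both tend to zero in probability, and $x\to1$ in probability. That is,
$$\|\Delta\|_K=(1+o_{\mathbb P}(1))\sqrt{M_*/M}.$$
Since $\rho\in\mathcal R_n$ exactly when $\|\Delta\|_K\le1$, the theorem follows. ∎

*Proof of Proposition 3.4.* The partial transposition of the projection onto $\mathcal H_2$ is $(I\pm N|\Omega\rangle\langle\Omega|)/2$, where $\Omega$ is the maximally entangled vector. This rank-one term is the outlier found in [DNT]. For both statistics, it enters the last condition of (4) with a positive sign.

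At $\rho=I/D$, the three matrices in (4) are therefore bounded below by
$$\frac1D,\qquad\frac{(N\pm n)(N\pm(n+1))}{N(N\pm1)}\ge\frac15,\qquad\frac1N\pm\frac{n-1}{2D}\ge\frac1{2N}.$$
Also $\|\rho_1-I/N\|\le N\|\Delta\|$. So (4) holds whenever
$$\|\Delta\|+\|\Delta^\Gamma\|\le c/N^2. \tag{14}$$
By Theorem 8.1 and (12), the left side has mean at most $C/(N\sqrt M)=o(N^{-2})$. Markov's inequality completes the proof. ∎

*Proof of Corollary 3.5.* For a convex body $K'$ with $0$ in its interior and support function $h'$, the inequalities of Jensen and Urysohn place the volume radius between
$$\frac{\mathbb E\|\Pi H\|_2}{\mathbb E\|\Pi H\|_{K'}}\qquad\text{and}\qquad\frac{\mathbb Eh'(\Pi H)}{\mathbb E\|\Pi H\|_2}.$$
Here $\mathbb E\|\Pi H\|_2\sim D$. For $K'=K$, Theorem 7.4 shows that both bounds are $(1+o(1))\mathcal E/(bD)$. For the body defined by (4), we have $h'(X)\le\|X\|$, and the mean gauge is at most $CN^3$ by (12) and (14). Both bounds are then of order $1/N$. ∎

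## 9. Circuit counting at $\pm N$

Moments of symmetrized Gaussian matrices are evaluations of circuit counting polynomials at $N$ [DNT]. In the antisymmetric case the same polynomials are evaluated at $-N$. We compare the two values by interpolation in $1/N$, an idea taken from the polynomial method of [CGH].

*Proof of Theorem 3.2.* Let $p=2\lceil\sqrt{nN}\rceil$. Then $p=o(N)$, $\log d=o(p)$ and $\sqrt p\,\Lambda=o(Nn^{3/2})$. By Gaussian concentration, $\lambda_{\max}(\widehat H)$ and $\lambda_{\max}(-\widehat H)$ are within $C\sqrt p\,\Lambda$ of $\mathcal E$ in $p$-th mean. Write $m_\pm(N')=\mathbb E\operatorname{tr}\widehat H^p$ for the model with $N'$ modes. With Lemma 4.2, we get
$$m_\pm(N')^{1/p}=(1+o(1))\,\mathcal E_\pm(N',n)\qquad\text{uniformly for }N/2\le N'\le N. \tag{15}$$

Write $H=\frac14(I\pm F)\widetilde H(I\pm F)$, where $F$ is the flip and $\widetilde H$ is a GUE matrix on $\mathbb C^N\otimes\mathbb C^N$. Expand $\mathbb E\operatorname{Tr}\widehat H^p$ on $(\mathbb C^N)^{\otimes n}$ by Wick's formula, writing the projection onto $\mathcal H_n$ as a sum over permutations. Each term is a positive constant, times a sign, times $N$ raised to the number of circuits.

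With identities in place of all the operators, there would be $n$ circuits. Each flip, and each transposition in the permutation, changes the parity of the number of circuits and carries a sign $\pm$. Each Wick contraction performs two such reconnections and carries no sign. So a term with $j$ circuits has sign $(\pm1)^{j-n}$, and
$$m_\pm(N)=\frac{J(\pm N)}{\prod_{i=0}^{n-1}(\pm N+i)},$$
where $J$ is a polynomial with nonnegative coefficients depending only on $n$ and $p$. This identity holds for every number of modes at least $2n$.

Letting the number of modes tend to infinity in Lemma 4.1 shows that $\deg J\le n+p$. Thus $f(x)=x^{n+p}J(1/x)$ is a polynomial with nonnegative coefficients, and
$$f(\pm1/N')=(N')^{-p}\,m_\pm(N')\prod_{i<n}(1\pm i/N'). \tag{16}$$
For $N/2\le N'\le N$, the product is $e^{o(p)}$. Since $|f(-1/N)|\le f(1/N)$, (15) gives $\mathcal E_-\le(1+o(1))\mathcal E_+$.

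For the converse, apply Lemma 4.1 to bosons in $p$ modes. By (16), it gives $f(1/p)\le(Cn^{3/2})^p$. Let $f_g$ be the truncation of $f$ to degree $g=\lceil p/\sqrt{\log(N/p)}\rceil=o(p)$. Since the coefficients are nonnegative,
$$|f(x)-f_g(x)|\le(2p/N)^gf(1/p)=\big(o(n^{3/2})\big)^p\qquad\text{for }|x|\le2/N.$$

Fix $0<a<1/2$. For $0\le i\le g$, put $N_i=N-i\lfloor aN/g\rfloor$ and $x_i=-1/N_i$. Then $|x_i-x_j|\ge a|i-j|/(2gN)$ and $|1/N-x_j|\le3/N$. Lagrange interpolation gives
$$f_g(1/N)\le(C/a)^g\max_i|f_g(x_i)|.$$
Taking $p$-th roots and using (15) and (16),
$$\frac{\mathcal E_+(N,n)}N\le(1+o(1))\max_i\frac{\mathcal E_-(N_i,n)}{N_i}+o(n^{3/2}).$$
The Hamiltonian with $N_i$ modes is a compression of the one with $N$ modes. So the maximum is at most $\mathcal E_-(N,n)/((1-a)N)$. Lemma 4.2 absorbs the error term, and letting $a\to0$ finishes the proof. ∎

## 10. Conclusion

The partial transposition treats the two induced ensembles very differently, because its outlier eigenvalue changes sign with the statistics. For $(\log N)^{200}\le n=o(N)$, representability treats them alike: both have a sharp threshold at asymptotically the same environment dimension, of order $nN^2$. For fermions, the formula for the threshold remains valid up to half filling. In the whole admissible range, the witness used for the lower bound is asymptotically optimal, so no criterion can improve it.

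Three questions remain open here. For $n<(\log N)^{200}$ we have not found the threshold, and for bounded $n$ we do not expect the nonlinear terms of Section 7 to be negligible. For bosons at positive density, (5) is too weak to control the high chaos components. Finally, we have not shown that $\mathcal E/(Nn^{3/2})$ converges. By Theorem 3.1, any evaluation of this ground state energy would give the numerical constant in the threshold.
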